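\documentclass{article}

\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Ch}{Ch}

\title{Coresets for $k$-Means:\\ Necessary and Sufficient Conditions for Uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

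\begin{document}
\maketitle

\begin{abstract}
We characterize the inputs on which a uniform sample is a stable or a strong coreset for $k$-means in Hilbert space. Carmel and Krauthgamer (2026) showed that every input admits a stable coreset by uniform sampling when $k=1$, and gave sufficient conditions for larger $k$ that cover near-optimal solutions of well-separated inputs. We show that a sample of size $s$ can fail to be a stable coreset for only two reasons: some solution depends on clusters of mass about $1/s$ or less, or a few sampled outliers are costly enough to look like clusters. For strong coresets the criterion involves just one near-optimal solution and the optimal costs with at most $k$ centers. Both criteria are necessary and sufficient at the same sample size, up to a polynomial change in the accuracy and polylogarithmic factors in $k$, with no dependence on the dimension or the input size.

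The characterization has several consequences. Enlarging a uniform sample can destroy the stable guarantee, over an exponentially long range of sizes. Deleting a few isolated sample points repairs this, and is optimal on every input among sublinear subset constructions, up to a factor $\mathrm{poly}(k/\eps)$. Whenever uniform sampling gives strong coresets for $k-1$ centers, it gives stable coresets for $k$ centers. Finally, with no assumption on the input, $\tilde O(k/(\beta\eps^2))$ samples preserve the order of all $\beta$-balanced solutions, which is tight up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the $k$-means problem we are given a multiset $P$ of $n$ points in a Hilbert space $\HH$. A \emph{solution} is a nonempty set $C\subset\HH$ of at most $k$ centers, and its cost is $\cost(C,P):=\frac1n\sum_{p\in P}\dist(p,C)^2$. We write $\OPT_j$ for the least cost of a set of at most $j$ centers, and $\OPT:=\OPT_k$. The most common way to cluster a dataset that is too large to read is to cluster a uniform sample $Q$ instead. This paper is about the inputs on which that practice is justified.

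Two guarantees are relevant. The multiset $Q$ is a \emph{strong $\eps$-coreset} if $\cost(C,Q)\in(1\pm\eps)\cost(C,P)$ for every solution $C$. It is a \emph{stable $(\eps,\eta)$-coreset}, a notion due to \citet{CK26a}, if all solutions $C_1,C_2$ satisfy
\begin{equation}\label{eq:stable}
\cost(C_1,Q)\le(1+\eps)\cost(C_2,Q)\quad\Longrightarrow\quad\cost(C_1,P)\le(1+\eta)\cost(C_2,P).
\end{equation}
A stable coreset may get the costs wrong, but it ranks the solutions almost correctly. It therefore supports optimization under arbitrary constraints on the centers, and the guarantee passes to every metric that embeds in squared Hilbert distance, such as $\ell_1$ and $\ell_2$ with the $k$-median objective.

\citet{CK26b} asked when uniform sampling suffices for these guarantees. For stable coresets and $k=1$ their answer is ``always'': $O(\eps^{-2})$ samples are enough, with constant probability. For $k\ge2$ they assume that every optimal cluster has mass at least $\beta/k$ (\emph{$\beta$-balancedness}) and that $\OPT_k/\OPT_{k-1}$ is at most a small multiple of $\beta/k$ (\emph{separation}). They obtain the stable guarantee for $O(1)$-approximate solutions, and the strong guarantee for these solutions if the kurtosis is bounded as well. These conditions are far from necessary. In their own experiments uniform sampling works well although $\OPT_k/\OPT_{k-1}\ge0.866$. Our goal is a condition that is both necessary and sufficient, and that covers all solutions.

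\subsection{Our contribution}\label{sec:contribution}

Throughout, $Q$ consists of $s$ independent uniform samples from $P$. The \emph{mass} of a subset of $P$ is its size divided by $n$. A solution is \emph{$w$-balanced} if each of its clusters in $P$ has mass at least $w$. The usual assumption asks that an optimal solution be balanced. The right assumption turns out to be that \emph{every} solution is nearly so.

\begin{definition}\label{def:balanceable}
$P$ is \emph{$(\eps,w)$-balanceable} if every solution $C$ contains a $w$-balanced solution $B\subseteq C$ with $\cost(B,P)\le(1+\eps)\cost(C,P)$.
\end{definition}

The second ingredient is the tail of a single solution $A$. For $x\in(0,1]$, let $\varphi_A(x)$ be the $\lceil xn\rceil$-th largest value of $\dist(p,A)^2$ over $p\in P$, and let $\varphi_A(x):=0$ for $x>1$. Then
\[
T_A(x,y):=\int_x^y\varphi_A(u)\,du
\]
is the cost of the farthest $y$-fraction of the points, excluding the farthest $x$-fraction.

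\begin{definition}\label{def:regular}
Given $\eps\in(0,1)$ and $s$, a \emph{reference solution} is a $\frac1{\eps s}$-balanced solution of cost at most $(1+\eps)\OPT$. We call $P$ \emph{$\eps$-regular at $s$} if
\begin{enumerate}[label=(R\arabic*),nosep]
\item\label{R1} $P$ is $(\eps,\frac1{\eps s})$-balanceable, and
\item\label{R2} some reference solution $A$ has $T_A(\frac\eps s,\frac js)\le\eps\OPT_{k-j}$ for all $1\le j<k$.
\end{enumerate}
We call $P$ \emph{strongly $\eps$-regular at $s$} if some reference solution $A$ has $T_A(0,\frac{j+1}s)\le\eps\OPT_{k-j}$ for all $0\le j<k$.
\end{definition}

Condition \ref{R1} says that the sample cannot miss anything important. Condition \ref{R2} says that it cannot invent anything: a solution that spends $j$ of its centers on sampled outliers saves little compared with $\OPT_{k-j}$. The farthest $\eps/s$-fraction is exempt from \ref{R2}, because it is unlikely to be sampled at all.

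Below, $\eps_0$ and $c$ are small absolute constants, and for $\eta,\delta\in(0,1/2)$ we put
\[
\eps_k(\eta,\delta):=\frac{c\,\eta^4\delta^5}{\log^{12}(k/(\eta\delta))}.
\]

\begin{theorem}[Stable coresets]\label{thm:stable}
The following hold for every finite $P\subset\HH$ and all $k,s\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $P$ is $\eps_k(\eta,\delta)$-regular at $s$, then $Q$ is a stable $(0,\eta)$-coreset with probability at least $1-\delta$.
\item Let $1/s\le\eps\le\eps_0$, and assume that the affine span of $P$ is not all of $\HH$. If $Q$ is a stable $(0,\eps)$-coreset with probability at least $1-\eps$, then $P$ is $O(\eps^{1/5})$-regular at $s$.
\end{enumerate}
\end{theorem}

The assumption on the span is automatic when $\HH$ is infinite-dimensional. Part (i) also holds with a positive first parameter in \eqref{eq:stable}; see the remark after Lemma~\ref{lem:rcda}.

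\begin{theorem}[Strong coresets]\label{thm:strong}
The following hold for every finite $P\subset\HH$ and all $k,s\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $P$ is strongly $\eps_k(\eta,\delta)$-regular at $s$, then $Q$ is a strong $\eta$-coreset with probability at least $1-\delta$.
\item Let $1/s\le\eps\le\eps_0$. If $Q$ is a strong $\eps$-coreset with probability at least $1-\eps$, then $P$ is strongly $O(\eps^{1/5})$-regular at $s$.
\end{enumerate}
\end{theorem}

In each theorem both directions refer to the same sample size, and no polynomial factor in $k$ is lost. For fixed $k$ the criteria are asymptotically exact: along any sequence of inputs as in these theorems, with $s\to\infty$, the stable (strong) error tends to zero in probability if and only if the inputs are (strongly) $o(1)$-regular. Some loss in $\log k$ is unavoidable. Indeed, $k$ locations of equal mass are $\eps$-regular in both senses at $s=k/\eps$, yet $\Omega(k\log k)$ samples are needed to see them all. We have not optimized the exponents, and we do not characterize weak coresets.

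For $k=1$, every input is $\eps$-regular at every $s\ge1/\eps$, in agreement with \citet{CK26b}. As another example, consider a $\beta$-balanced input whose optimal clusters have kurtosis at most $M\ge1$. The distances to its optimal solution $A$ have fourth moment at most $(Mk/\beta)\OPT^2$ \citep[Appendix~D]{CK26b}, so Cauchy--Schwarz gives $T_A(0,k/s)\le\sqrt{k^2M/(\beta s)}\cdot\OPT$. Such an input is therefore strongly $\eps$-regular once $s\ge k^2M/(\beta\eps^2)$. At the price of a larger power of the accuracy and logarithmic factors, their strong coreset theorem thus holds for all solutions and with no separation, as their experiments suggested.

The absence of assumptions for $k=1$ is the first case of a general phenomenon.

\begin{corollary}[One center is free]\label{cor:free}
There is an absolute constant $K$ such that the following holds for $k\ge2$, $\eta\in(0,1/2)$ and $1/s\le\eps\le(\eta/\log_2(2k))^K$. If $Q$ is a strong $\eps$-coreset for $(k-1)$-means with probability at least $1-\eps$, then it is a stable $(0,\eta)$-coreset for $k$-means with probability at least $1-\eta$.
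\end{corollary}

Strong regularity persists when $s$ grows, but \ref{R2} need not. This reflects the true behavior of uniform sampling.

\begin{theorem}[More samples can hurt]\label{thm:hurt}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item For all integers $b,m\ge1$ and every $\eps\in(0,1)$ there is an $(\eps,1)$-balanceable instance of $2$-means with the following properties. For every $s$, the sample is a stable $(0,\eps)$-coreset with probability at least $1-s/2^b$. For every $2^{b+1}\le s<2^{b+m+1}$, with probability at least $0.6$ it is not a stable $(0,\frac1{3m})$-coreset.
\item For $\eps\le1/2$, an $(\eps,w)$-balanceable input is $\eps$-regular at all but $O(\eps^{-1}\log(k/\eps))$ of the powers of two $s\ge1/(\eps w)$.
\end{enumerate}
\end{theorem}

Taking $b=1$, accuracy $\eta$ can be out of reach for all sample sizes from $4$ to $2^{\Omega(1/\eta)}$ on a perfectly balanceable input. This defect is easy to remove, whereas balanceability is required by every sublinear construction that outputs input points.

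\begin{theorem}[Query complexity]\label{thm:query}
Let $\eps\le\eps_0$.
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that an algorithm adaptively reads $t$ entries of an array holding $P$ in an arbitrary order, and with probability at least $1/2$ outputs a weighted subset of the points it read that is a stable $(0,\eps)$-coreset. Then $P$ is $(3\eps,\eps^2/(5000t))$-balanceable.
\item Suppose that $P$ is $(\eps,w)$-balanceable, and let $s$ be at least a sufficiently large multiple of $kw^{-1}\eps^{-4}\log^6(k/\eps)$. For $q\in Q$ let $r(q)$ be the least radius of a ball around $q$ containing at least $ws/4$ sample points. Delete the $\lceil\eps^2ws\rceil$ sample points of largest $r(q)$. With probability at least $0.9$, the rest form a stable $(0,O(\eps))$-coreset.
\end{enumerate}
\end{theorem}

Hence, if any such algorithm succeeds on $P$ with $t$ queries, even one designed for $P$, then trimmed uniform sampling (given $t$) achieves error $O(\eps)$ with $t\cdot\tilde O(k/\eps^6)$ queries.

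Our last result needs no assumption on the input. Since a single center is always balanced, it extends the stable coreset for $1$-mean to every $k$.

\begin{theorem}[Balanced solutions]\label{thm:balanced}
For every finite $P\subset\HH$, $w\in(0,1]$ and $\eps\le\eps_0$, a uniform sample of size $O(w^{-1}\eps^{-2}\log^6(k/\eps))$ is, with probability at least $0.9$, a stable $(0,\eps)$-coreset over the $w$-balanced solutions. If an optimal solution is $w$-balanced, the guarantee also covers the solutions that are $w/2$-balanced on $Q$. For $k\ge2$ and $w\le1/2$, $\Omega(w^{-1}\eps^{-2})$ samples are necessary in the worst case.
\end{theorem}

Table~\ref{tab:comparison} compares this bound, for $w=\beta/k$, with earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Input & Solutions & Type & Sample size & Reference\\
\hline
$\beta$-balanced & balanced on $Q$ & weak & $\tilde O(k^2/(\beta\eps^3))$ & \citet{HJL23}$^\dagger$\\
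$\beta$-balanced, separated & $O(1)$-approximate & stable & $O(k^2/(\beta\eps^2))$ & \citet{CK26b}\\
\hline
arbitrary & $\beta/k$-balanced & stable & $\tilde\Theta(k/(\beta\eps^2))$ & Theorem~\ref{thm:balanced}\\
arbitrary & all & stable, strong & characterized & Theorems~\ref{thm:stable}, \ref{thm:strong}\\
\hline
\end{tabular}
\caption{Uniform sampling for $k\ge2$. The sample sizes are for constant success probability. $^\dagger$For Euclidean $k$-median.}
\label{tab:comparison}
\end{table}

\subsection{Technical overview}

\paragraph{A deviation bound for $k$ centers (Theorem~\ref{thm:deviation}).}
For one center, \citet{CK26b} observed that the sampling error in the difference of two costs is an inner product between the displacement of the center and the error of the sample mean. For general $k$ they use separation to match the centers of a solution with the optimal centers. We show that no matching is needed. It suffices to measure the displacement of $C$ from $A$ by the Chamfer distance, defined by
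\begin{equation}\label{eq:chamfer}
\Ch(A,C)^2:=\sum_{x\in A}\dist(x,C)^2+\sum_{y\in C}\dist(y,A)^2.
\end{equation}
The error is then roughly $\Ch(A,C)\sqrt{\cost(C,P)/s}$, and $k$ enters only through logarithms. The reason is that at resolution $\sigma$, at most $\Ch(A,C)^2/\sigma^2$ centers have moved at all.

\paragraph{Upper bounds (Section~\ref{sec:upper}).}
Given any solution, we keep the centers nearest to those of the reference solution $A$. If $j$ centers are left over, the cost of the solution is $\Omega(\OPT_{k-j})$. Among the leftover centers we keep those of a balanced subsolution and those that are not too far from $A$. The result is close to $A$ in Chamfer distance. The deleted centers do not matter on $P$ by \ref{R1}, and they do not matter on $Q$ by \ref{R2}.

\paragraph{Lower bounds (Section~\ref{sec:lower}).}
Moving all centers away from the span of the data adds the same amount to the cost on $P$ and on $Q$. It follows that a coreset preserving the order of costs also preserves their differences, a property that passes to smaller samples. The centers of a solution that a small sample uses must then be almost as good as the whole solution, and we round them to a balanced subsolution. This gives \ref{R1}. For \ref{R2}, we put $j$ centers on the sampled outliers. If their gain is large, then by \ref{R1} it can be achieved with far fewer than $j$ centers, and swapping these into $A$ contradicts its near-optimality.

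\subsection{Related work}

Stable coresets were introduced by \citet{CK26a} and studied for one center by \citet{CKP26} and \citet{CK26b}. Uniform sampling under balancedness goes back to \citet{MOP04}. \citet{HJL23} proved that balanced solutions of low cost are close to the optimum in Hausdorff distance, by the averaging argument that we use in \eqref{eq:balanced}. They also showed that unconstrained optimization on the sample can fail on balanced inputs. \citet{HHX26} study strong coresets by uniform sampling for data drawn from mixtures. These works give sufficient conditions and worst-case lower bounds, and do not characterize individual inputs.

In statistics, \citet{BLHK17} and \citet{KKZ21} bound the sampling error of $k$-means under moment assumptions. Their errors scale with the variance $\OPT_1$, which can be much larger than $\OPT_k$. The latter work identifies the mass of the lightest optimal cluster as a key parameter. \citet{BJZ25} trace the inconsistency of $k$-means on heavy-tailed data to centers captured by outliers. For constructions that read the entire input, the optimal size of a strong coreset is $\tilde\Theta(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\})$; see \citet{HLW24} and \citet{BCPSS24}.

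Several of our tools are standard. Chaining, and the separate treatment of clusters that are far from the solution, are common in the coreset literature \citep{BCPSS24}. The use of the dual Sudakov inequality in sampling arguments goes back to \citet{BLM89}. The rounding in Lemma~\ref{lem:hit} is the usual ball-growing filter from facility location \citep{MP03}, and ranking outliers by nearest-neighbor distance is due to \citet{RRS00}.

\section{Preliminaries}\label{sec:prelim}

We write $\cost(C):=\cost(C,P)$, $f_C(p):=\dist(p,C)^2$ and $\err(C):=\cost(C,Q)-\cost(C)$, and denote averages over $P$ and $Q$ by $\E_P$ and $\E_Q$. Fix an optimal solution $C^*$. Ties between nearest centers are broken by a fixed total order, so deleting centers only enlarges the remaining clusters. The center of $C$ nearest to $y$ is $C(y)$, and $C(Y):=\{C(y):y\in Y\}$. Hidden constants are absolute, and $0/0:=0$.

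The triangle inequality gives, for all nonempty finite sets $C,Y$ and all $p$,
\begin{equation}\label{eq:project}
\dist(p,C(Y))\le\dist(p,C)+2\dist(p,Y).
\end{equation}
Suppose that $B$ is $w$-balanced, with cluster masses $m_b$. Squaring and averaging the inequality $\dist(B(p),C)\le\dist(p,B)+\dist(p,C)$ gives
\begin{equation}\label{eq:balanced}
w\sum_{b\in B}\dist(b,C)^2\le\sum_{b\in B}m_b\dist(b,C)^2\le2\bigl(\cost(B)+\cost(C)\bigr).
\end{equation}
The same holds with $Q$ in place of $P$.

When a $w$-balanced solution $A$ is fixed, we use the following notation. The cluster of $x\in A$ has mass $w_x$ in $P$ and $\hat w_x$ in $Q$, and
\begin{gather*}
a(p):=\dist(p,A),\qquad \rho_C(p):=\dist(A(p),C),\qquad V:=\cost(A),\qquad \hat V:=\cost(A,Q),\\
N(C):=\cost(C)+V,\qquad \Delta:=\max_{x\in A}\lvert\hat w_x/w_x-1\rvert,\qquad Z:=1+\Delta+\hat V/V.
\end{gather*}
The function $\rho_C$ is constant on each cluster of $A$, and $\lvert\dist(p,C)-\rho_C(p)\rvert\le a(p)$. By \eqref{eq:balanced}, every $C$ satisfies
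\begin{equation}\label{eq:dominate}
\E_P\rho_C^2\le2N(C),\qquad \E_Q\rho_C^2\le2(1+\Delta)N(C),\qquad \cost(C,Q)\le4ZN(C).
\end{equation}
If $ws\ge\lambda^{-2}\ge1$, then the Chernoff bound and a union bound over $A$ give
\begin{equation}\label{eq:Z}
\E\Delta=O(\lambda\log2k),\qquad \E Z\le2+\E\Delta.
\end{equation}

\begin{definition}[\citealp{CK26a}]
$Q$ is an \emph{$\eps$-relative cost-difference approximation} ($\eps$-RCDA) if $\lvert\err(C)-\err(C^*)\rvert\le\eps\cost(C)$ for every solution $C$.
\end{definition}

This property was introduced as a sufficient condition for stability, which is part (i) of the next lemma. Part (ii) shows that it is also necessary.

\begin{lemma}\label{lem:rcda}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Let $\eps\le1/3$. If there is a number $\Gamma$ with $\lvert\err(C)-\Gamma\rvert\le\eps\cost(C)$ for all $C$ in a family of solutions, then $Q$ is a stable $(0,3\eps)$-coreset over that family.
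\item If the affine span of $P$ is not $\HH$, then every stable $(0,\eps)$-coreset $Q$ drawn from $P$ is an $\eps$-RCDA.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\cost(C_1,Q)\le\cost(C_2,Q)$, then $(1-\eps)\cost(C_1)\le(1+\eps)\cost(C_2)$.

(ii) Name the solutions $C$ and $C^*$ as $C_1$ and $C_2$, in the order that makes $\gamma:=\cost(C_2,Q)-\cost(C_1,Q)$ nonnegative. Move each center of $C_1$ orthogonally to the affine span of $P$, so that its squared distance from the span grows by $\gamma$. This increases $f_{C_1}$ by exactly $\gamma$ on $P$. The new solution ties with $C_2$ on $Q$. Applying \eqref{eq:stable} in both directions,
\[
\lvert\err(C_2)-\err(C_1)\rvert=\lvert\cost(C_1)+\gamma-\cost(C_2)\rvert\le\eps\cost(C_2)\le\eps\cost(C).\qedhere
\]
\end{proof}

Our proof of Theorem~\ref{thm:stable}(i) establishes the RCDA property. By \citet[Theorem~2.3]{CK26b} and Markov's inequality for $\cost(C^*,Q)$, it therefore also yields a stable $(\Omega(\delta\eta),O(\eta))$-coreset with probability $1-2\delta$.

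Besides symmetrization and Dudley's entropy bound \citep{LT91}, we use three classical results.

\begin{theorem}[Dual Sudakov inequality; \citealp{PTJ86}]\label{thm:sudakov}
Let $\norm{\cdot}_*$ be a seminorm on $\mathbb R^d$ and let $G$ be a standard Gaussian vector. The Euclidean ball of radius $\Lambda$ can be covered by $\exp\bigl(O(1+(\Lambda\,\E\norm{G}_*/\sigma)^2)\bigr)$ balls of $\norm{\cdot}_*$-radius $\sigma$.
\end{theorem}

\begin{theorem}[\citealp{Daniels45}]\label{thm:daniels}
Let $U_{(1)}\le\dots\le U_{(s)}$ be the order statistics of $s$ independent uniform variables in $(0,1]$, and let $\delta\in(0,1)$. With probability $1-\delta$, we have $U_{(i)}\ge\delta i/s$ for all $i$.
\end{theorem}

\begin{theorem}[\citealp{MS93}]\label{thm:ms}
Let $S_t$ be the partial sums of i.i.d.\ random vectors in a normed space. For all $t\le s$ and $x>0$, $\Pr[\norm{S_t}>10x]\le3\Pr[\norm{S_s}>x]$.
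\end{theorem}

Our seminorms on $\HH$ and its powers depend on finitely many linear functionals, so Theorem~\ref{thm:sudakov} applies to them after an orthogonal projection.

\section{A deviation bound for \texorpdfstring{$k$}{k} centers}\label{sec:deviation}

\begin{theorem}\label{thm:deviation}
Let $A$ be a $w$-balanced solution, let $\lambda\in(0,1/2]$, and suppose that $ws\ge\lambda^{-2}$. Let $\CC_\lambda$ be the set of solutions $C$ with $\Ch(A,C)^2\le\lambda^2sN(C)$. Then
\[
\E\sup_{C\in\CC_\lambda}\frac{\lvert\err(C)-\err(A)\rvert}{N(C)}=O\bigl(\lambda\log^3(k/\lambda)\bigr).
\]
\end{theorem}

\subsection{Two covering bounds}

In this subsection we fix the sample $Q$ and a number $R\ge2V>0$, and put
\[
\Lambda:=\lambda\sqrt{sR},\qquad \CC(R):=\{C:\ N(C)\le R,\ \Ch(A,C)\le\Lambda\}.
\]
Note that $A\in\CC(R)$. We write each center $y$ as $x+v$, where $x=A(y)$ is its \emph{anchor} and $v$ is its \emph{displacement}. Let $u_x(p)$ be the unit vector in the direction of $p-x$, or zero if $p=x$. Then
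\begin{equation}\label{eq:linear}
\norm{p-x-v'}^2-\norm{p-x-v}^2=2\norm{p-x}\ip{u_x(p)}{v-v'}+\norm{v'}^2-\norm{v}^2.
\end{equation}
Let $m_C(p):=\dist(p,C)+a(p)\le2a(p)+\rho_C(p)$. If $C(p)$ has anchor $x$ and displacement $v$, then
\begin{equation}\label{eq:near}
\norm{v}\le m_C(p),\qquad\norm{p-x}\le2m_C(p).
\end{equation}

\begin{claim}\label{cl:fine}
For every $0<\sigma\le\Lambda$, the functions $f_C$ with $C\in\CC(R)$ can be partitioned into $\exp\bigl(O(\Lambda^2\sigma^{-2}\log2k)\bigr)$ parts of diameter $O(\sigma\sqrt{ZR})$ in $L_2(Q)$. For $\sigma=\Lambda$, one part suffices.
\end{claim}

\begin{proof}
Call a center \emph{long} if its displacement has norm greater than $\sigma$, and list the long centers of $C$ as $x_1+v_1,\dots,x_h+v_h$. The \emph{pattern} of $C$ consists of the set $\{x\in A:\dist(x,C)>\sigma\}$ and the sequence of pairs $(x_i,\lceil\norm{v_i}/\sigma\rceil)$. Put $M:=\Lambda^2/\sigma^2$. By \eqref{eq:chamfer}, the set and the sequence have at most $M$ elements each, and the integers in the sequence sum to at most $2M$. Hence there are $(2k)^{O(M)}$ patterns. For $\sigma=\Lambda$, the only pattern is the empty one.

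Let $C,C'$ have the same pattern, and let $e(p):=\max_{i\le h}\lvert\ip{u_{x_i}(p)}{v_i-v_i'}\rvert$, which is zero if $h=0$. If $C(p)$ is a long center $x_i+v_i$, then \eqref{eq:linear} and \eqref{eq:near} give
\[
f_{C'}(p)-f_C(p)\le4m_C(p)e(p)+\sigma(2\norm{v_i}+\sigma)\le m_C(p)\bigl(4e(p)+3\sigma\bigr).
\]
Otherwise, the anchor of $C(p)$ is within $\sigma$ of $C(p)$, and by the pattern it is within $\sigma$ of $C'$. Then $\dist(p,C')\le\dist(p,C)+2\sigma$. Exchanging the roles of $C$ and $C'$, we get in all cases
\begin{equation}\label{eq:pointwise}
\lvert f_C-f_{C'}\rvert\le(m_C+m_{C'})(4e+3\sigma).
\end{equation}

The weight $m_C$ depends on $C$, so we control $e$ under several measures at once. Consider the uniform measure on the sample points of each cluster of $A$, and the probability measure on $Q$ proportional to $a^2$, omitting those that are undefined. For a function $g$, let $[g]$ be the largest of its $L_2$ norms under these at most $k+1$ measures. By \eqref{eq:dominate},
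\begin{equation}\label{eq:weight}
\E_Q(m_Cg)^2\le\bigl(8\hat V+2\E_Q\rho_C^2\bigr)[g]^2\le8ZR\,[g]^2\qquad\text{for all }C\in\CC(R).
\end{equation}
For a fixed pattern with $h\ge1$, define a seminorm on $\HH^h$ by $\norm{v}_*:=\bigl[\max_i\lvert\ip{u_{x_i}(\cdot)}{v_i}\rvert\bigr]$. Each $\ip{u_{x_i}(p)}{G_i}$ is a centered Gaussian of variance at most $1$. Bounding both maxima by sums and using Jensen's inequality gives $\E\exp(\norm{G}_*^2/4)\le\sqrt2\,k(k+1)$, and so $\E\norm{G}_*=O(\sqrt{\log2k})$. The vectors $(v_1,\dots,v_h)$ have Euclidean norm at most $\Lambda$. By Theorem~\ref{thm:sudakov}, the solutions with this pattern split into $(2k)^{O(M)}$ parts, within each of which $[e]\le2\sigma$. Now combine \eqref{eq:pointwise} and \eqref{eq:weight}.
\end{proof}

The second bound is crude. Its purpose is to limit the chaining to $O(\log(k/\lambda))$ significant levels, however large $s$ is.

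\begin{claim}\label{cl:crude}
The functions $f_C$ with $C\in\CC(R)$ can be partitioned into $\exp(O(k^5/\lambda^2))$ parts of diameter $O(\lambda ZR)$ in $L_1(Q)$.
\end{claim}

\begin{proof}
Let $F(p):=2a(p)+\sqrt{2R/w_{A(p)}}$. By \eqref{eq:dominate} we have $m_C\le F$ for all $C\in\CC(R)$, and $\E_QF^2=O(kZR)$. Write each solution as a list of exactly $k$ centers $x_i+t_i\omega_i$, with repetitions if needed, where $x_i$ is the anchor, $t_i\ge0$, and $\omega_i$ is a unit vector. Let $\kappa_p(t):=\min\{t/F(p),2\}$. If $C$ and $C'$ have the same list of anchors, then
\begin{equation}\label{eq:crude}
\lvert f_C(p)-f_{C'}(p)\rvert\le7F(p)^2\sum_{i=1}^k\Bigl(\lvert\kappa_p(t_i)-\kappa_p(t_i')\rvert+\lvert\ip{u_{x_i}(p)}{\omega_i-\omega_i'}\rvert\Bigr).
\end{equation}
To see this, suppose that $f_C(p)\le f_{C'}(p)$ and let $i$ be the index of $C(p)$, so that $t_i\le F(p)$. If $t_i'\le2F(p)$, apply \eqref{eq:linear} and \eqref{eq:near}. Otherwise the $i$-th summand is at least $1$, while $f_{C'}(p)\le F(p)^2$.

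Let $\mu$ be the probability measure on $Q$ proportional to $F^2$, and let $\sigma:=\lambda/k^2$. Every $\kappa_p$ is nondecreasing, so $\E_\mu\lvert\kappa_p(t)-\kappa_p(t')\rvert=\lvert\E_\mu\kappa_p(t)-\E_\mu\kappa_p(t')\rvert$. Thus $[0,\infty)$ splits into $O(1/\sigma)$ intervals on which this quantity is at most $\sigma$. By Theorem~\ref{thm:sudakov}, for each anchor $x$ the unit vectors split into $\exp(O(\sigma^{-2}))$ parts on which $\E_\mu\ip{u_x(p)}{\omega-\omega'}^2\le\sigma^2$. Classify the solutions by the anchor, the interval and the part of each of their $k$ centers. There are $\exp(O(k/\sigma^2))$ classes, and by \eqref{eq:crude} each has diameter at most $14k\sigma\,\E_QF^2=O(\lambda ZR)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deviation}}

\begin{proof}
First consider the solutions with $N(C)\ge V/\lambda^2$, which are all solutions if $V=0$. Pointwise,
\[
\lvert f_C-f_A-\rho_C^2\rvert\le2a\rho_C+2a^2\le\lambda\rho_C^2+2a^2/\lambda.
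\]
Since $\rho_C$ is constant on the clusters of $A$, we have $\lvert\E_Q\rho_C^2-\E_P\rho_C^2\rvert\le2\Delta N(C)$. Also $V+\hat V\le ZV\le Z\lambda^2N(C)$. With \eqref{eq:dominate} we get $\lvert\err(C)-\err(A)\rvert\le O(\Delta+\lambda Z)N(C)$. By \eqref{eq:Z}, these solutions contribute $O(\lambda\log2k)$ to the expected supremum.

Every other $C\in\CC_\lambda$ satisfies $R/2\le N(C)\le R$ for one of the $O(\log(1/\lambda))$ values $R=2V,4V,\dots$, and then $C\in\CC(R)$. Fix $R$. By symmetrization,
\[
\E\sup_{C\in\CC(R)}\lvert\err(C)-\err(A)\rvert\le2\,\E\sup_{C\in\CC(R)}\Bigl\lvert\frac1s\sum_{i=1}^s\xi_i\,(f_C-f_A)(q_i)\Bigr\rvert,
\]
where $q_1,\dots,q_s$ are the sample points and the $\xi_i$ are independent random signs. Condition on $Q$. Choose one representative from each part in Claim~\ref{cl:crude}, with $f_A$ among them. Restricting the supremum to the representatives changes it by $O(\lambda ZR)$. By Dudley's bound and the two claims, the restricted supremum has expectation at most
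\[
O\Bigl(\sqrt{\frac{ZR}s}\Bigr)\int_0^\Lambda\min\Bigl\{\frac{\Lambda\sqrt{\log2k}}\sigma,\ \frac{k^{5/2}}\lambda\Bigr\}\,d\sigma
=O\Bigl(\sqrt{\frac{ZR}s}\,\Lambda\log^{3/2}\frac k\lambda\Bigr)
=O\Bigl(\lambda R\sqrt Z\log^{3/2}\frac k\lambda\Bigr).
\]
Take the expectation over $Q$ using $\E Z=O(\log2k)$, divide by $R/2$, and sum over $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:balanced}}

\begin{proof}
Let $A$ be a $w$-balanced solution whose cost is at most twice the infimum over such solutions. (If the infimum is zero, the distinct points of $P$ attain it.) Let $\lambda$ be a small multiple of $\eps/\log^3(k/\eps)$, and let $s$ be a large multiple of $1/(w\lambda^2)$. By \eqref{eq:Z}, with probability $0.95$ we have $Z=O(1)$. Then \eqref{eq:balanced} and \eqref{eq:dominate} show that every $B$ which is $w$-balanced on $P$, or $w/2$-balanced on $Q$, has $\Ch(A,B)^2=O(N(B)/w)$. So $B\in\CC_\lambda$. Every solution covered by the theorem also has $N(B)\le3\cost(B)$. By Theorem~\ref{thm:deviation} and Markov's inequality, with total probability $0.9$ all of them satisfy $\lvert\err(B)-\err(A)\rvert\le\frac\eps3\cost(B)$. Apply Lemma~\ref{lem:rcda}(i).

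For the lower bound we may increase $w$ slightly to make it rational. Let $P$ have two locations, of masses $w$ and $1-w$, and let $\hat w$ be the sample mass of the first. Two centers at small distances $x$ and $y$ from these locations form a $w$-balanced solution. It costs $wx^2+(1-w)y^2$ on $P$ and $\hat wx^2+(1-\hat w)y^2$ on $Q$. Comparing the choices $(x,0)$ and $(0,y)$ shows that stability forces $\lvert\hat w-w\rvert\le\eps w$. A binomial proportion meets this bound with probability $0.9$ only if $s=\Omega(w^{-1}\eps^{-2})$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Let $\hat T_A(j)$ be $1/s$ times the sum of the $\min\{j,s\}$ largest values of $a(q)^2$ over $q\in Q$. This is the analogue of $T_A(0,j/s)$ for the sample. We generate the sample so that $a(q_i)^2=\varphi_A(U_i)$, with $U_1,\dots,U_s$ independent and uniform in $(0,1]$. The following lemma covers both coreset notions.

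\begin{lemma}\label{lem:upper}
Let $\eps\le\eps_k(\eta,\delta)$ and let $A$ be a $\frac1{\eps s}$-balanced solution. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item $P$ satisfies \ref{R1}, and $T_A(\eps/s,j/s)\le\eps\OPT_{k-j}$ for all $1\le j<k$;
\item $T_A(0,j/s)\le\eps\OPT_{k-j}$ for all $1\le j<k$.
\end{enumerate}
Then, with probability at least $1-\delta/2$, every solution $C$ satisfies $\lvert\err(C)-\err(A)\rvert\le\eta N(C)/100$.
\end{lemma}

\begin{proof}
Put $\zeta:=(12\eps/\delta)^{1/4}$ and $\lambda:=4\zeta$. Note that $\eps\le\zeta^4$ and $\eps\le\delta/12$. We use three events, each failing with probability at most $\delta/6$.

The first is that $U_{(i)}\ge\delta i/(6s)$ for all $i$ (Theorem~\ref{thm:daniels}). As $\varphi_A$ is nonincreasing, it implies that for all $1\le j<k$,
\begin{equation}\label{eq:sampletail}
\hat T_A(j)\le\frac1s\sum_{i=1}^j\varphi_A\Bigl(\frac{\delta i}{6s}\Bigr)\le\frac{12}\delta\,T_A\Bigl(\frac\delta{12s},\frac js\Bigr)\le\zeta^4\OPT_{k-j}.
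\end{equation}
The other two come from Markov's inequality: $Z=O(\delta^{-1}\log2k)$, and the supremum in Theorem~\ref{thm:deviation} is $O(\delta^{-1}\zeta\log^3(k/\zeta))$.

\emph{Pruning.} Fix a solution $C$, and let $N:=N(C)$ and $j:=k-\lvert C(A)\rvert$. By \eqref{eq:project},
\begin{equation}\label{eq:spare}
\OPT_{k-j}\le\cost(C(A))\le\bigl(\sqrt{\cost(C)}+2\sqrt V\bigr)^2\le5N.
\end{equation}
If $j=0$, put $C':=C=C(A)$. Otherwise, put $\tau:=\sqrt{5\zeta^4sN/j}$ and
\[
C':=C(A)\cup B\cup\{y\in C:\ \dist(y,A)\le\tau/\zeta\}.
\]
Here $B\subseteq C$ is given by \ref{R1} in case (a), and $B=\emptyset$ in case (b).

\emph{The pruned solution is close to $A$.} By \eqref{eq:balanced}, both $\sum_{x\in A}\dist(x,C')^2$ and $\sum_{y\in C(A)}\dist(y,A)^2$ are at most $\sum_{x\in A}\dist(x,C)^2\le2\eps sN$. Likewise $\sum_{y\in B}\dist(y,A)^2\le4\eps sN$. The at most $j$ remaining centers contribute at most $j\tau^2/\zeta^2=5\zeta^2sN$. Hence $\Ch(A,C')^2\le13\zeta^2sN$. Since $N\le N(C')\le6N$ by \eqref{eq:spare}, we have $C'\in\CC_\lambda$ and
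\[
\lvert\err(C')-\err(A)\rvert=O\bigl(\delta^{-1}\zeta\log^3(k/\zeta)\bigr)N.
\]

\emph{Pruning changes the costs little.} We may assume that $j\ge1$. We claim that for every $p$,
\begin{equation}\label{eq:prune}
\dist(p,C')\le(1+4\zeta)\dist(p,C)+2a(p)\mathbf 1_{\{a(p)>\tau\}}.
\end{equation}
This is clear if $C(p)\in C'$, and follows from \eqref{eq:project} if $a(p)>\tau$. In the remaining case $\dist(p,C)\ge\tau/\zeta-\tau\ge a(p)/(2\zeta)$, and \eqref{eq:project} again gives the claim.

By \eqref{eq:sampletail} and \eqref{eq:spare}, $\hat T_A(j)\le5\zeta^4N=j\tau^2/s$. So fewer than $j$ sample points have $a>\tau$, and $\E_Q[a^2\mathbf 1_{\{a>\tau\}}]\le\hat T_A(j)\le5\zeta^4N$. Taking $L_2(Q)$ norms in \eqref{eq:prune} and using $\cost(C,Q)\le4ZN$, we obtain
\[
0\le\cost(C',Q)-\cost(C,Q)\le O(\zeta ZN).
\]
In case (b), the same argument on $P$, with $T_A(0,j/s)$ in place of $\hat T_A(j)$, gives $0\le\cost(C')-\cost(C)\le O(\zeta N)$. In case (a), this bound holds because $B\subseteq C'\subseteq C$.

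Adding the three errors gives $\lvert\err(C)-\err(A)\rvert=O(\delta^{-1}\zeta\log^3(k/\zeta))N$. This is at most $\eta N/100$ if the constant $c$ in $\eps_k(\eta,\delta)$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(i)]
Apply Lemma~\ref{lem:upper}(a) to the reference solution from \ref{R2}. Since $N(C)\le3\cost(C)$, applying its conclusion to $C$ and to $C^*$ shows that $Q$ is an $\eta/3$-RCDA. Lemma~\ref{lem:rcda}(i) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}(i)]
Let $\eps:=\eps_k(\eta,\delta)$. Lemma~\ref{lem:upper}(b) applies to the reference solution $A$, so it suffices to show that $\lvert\err(A)\rvert\le\eta\OPT/2$ with probability $1-\delta/2$. Split $\varphi_A$ into its restrictions to $(0,1/s]$ and $(1/s,1]$. The first has mean $T_A(0,1/s)\le\eps\OPT$. The second is bounded by $sT_A(0,1/s)\le\eps s\OPT$, so its sample average has variance at most $\eps\OPT\cdot V$. Hence $\E\lvert\err(A)\rvert\le4\sqrt\eps\OPT$, and Markov's inequality applies.
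\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Balanceability is necessary}

The solutions $C$ and $C(S)$ have the same cost on $S$, under any weights. If $S$ supports a stable coreset, their costs on $P$ must therefore be close. The next lemma turns this into balanceability with no loss in $k$.

\begin{lemma}\label{lem:hit}
Let $\eta\in(0,1]$, and let $S$ consist of $t$ random points, each uniformly distributed in $P$ but not necessarily independent. Suppose that a solution $C$ satisfies $\cost(C(S))\le(1+\eta)\cost(C)$ with probability at least $1/2$. Then $C$ contains a $w$-balanced solution of cost at most $(1+3\eta)\cost(C)$, where $w:=\eta^2/(5000t)$.
\end{lemma}

\begin{proof}
Let $r(x)$ be the least radius of a closed ball around $x$ of mass at least $w$. This function is $1$-Lipschitz. Put $R:=\cost(C)$ and $D:=\E_Pr^2$. Since $r(C(q))\le r(q)+\dist(q,C)$, the expectation of $\sum_{b\in C(S)}r(b)^2$ is at most $2t(D+R)$. By Markov's inequality, some outcome $B=C(S)$ satisfies both
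\[
\cost(B)\le(1+\eta)R\qquad\text{and}\qquad\Sigma:=\sum_{b\in B}r(b)^2\le6t(D+R).
\]

\emph{Bounding $D$.} Let $m_b$ be the cluster masses of $B$. Call $b$ \emph{heavy} if $m_b\ge2w$ and \emph{light} otherwise. The open ball of radius $r(b)$ around $b$ has mass less than $w$. So for heavy $b$, the quantity $m_br(b)^2$ is at most twice the cost of its cluster. Therefore
\[
D\le2\cost(B)+2\sum_{b\in B}m_br(b)^2\le6\cost(B)+4w\Sigma\le12R+24wt(D+R).
\]
As $24wt\le1/2$, we get $D\le25R$ and $\Sigma\le156tR$.

\emph{Rounding.} Keep all heavy centers. Scan the light centers in nondecreasing order of $r(b)$, and keep $b$ if it is at distance more than $2r(b)$ from all centers kept so far. Let $B'$ be the result. Heavy centers retain their clusters. A kept light center $b$ is at distance more than $2r(b)$ from all other centers of $B'$, including later ones, so its cluster contains the ball of radius $r(b)$ around it. Thus $B'$ is $w$-balanced.

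Every deleted center $b$ has $m_b<2w$ and is within $2r(b)$ of $B'$. By the triangle inequality in $L_2(P)$,
\[
\sqrt{\cost(B')}\le\sqrt{\cost(B)}+\sqrt{8w\Sigma}\le(1+\eta/2)\sqrt R+(\eta/2)\sqrt R.
\]
Squaring gives $\cost(B')\le(1+3\eta)R$.
\end{proof}

\subsection{The tail condition is necessary}

We first bound the tail of the sample, by a deterministic argument.

\begin{lemma}\label{lem:exchange}
Let $\eta\in(0,1]$. Suppose that $P$ is $(\eta,w)$-balanceable, that $Q$ is an $\eta$-RCDA of size $s\ge1/(\eta^2w)$, and that $A$ is a solution of cost at most $(1+\eta)\OPT$. Then $\hat T_A(j)=O(\eta)\OPT_{k-j}$ for all $1\le j<k$.
\end{lemma}

\begin{proof}
Put $R:=\OPT_{k-j}\ge\OPT$. If $R=0$ then $\cost(A)=0$ and there is nothing to prove, so let $R>0$. Let $Y$ be a set of at most $k-j$ centers of cost $R$, and let $J$ be the $\min\{j,s\}$ sample points farthest from $A$.

\emph{A few extra centers serve $J$.} The set $C:=Y\cup J$ is a solution of cost at most $R$. Let $B\subseteq C$ be $w$-balanced with $\cost(B)\le(1+\eta)\cost(C)\le2R$. We have $f_B\ge f_C$ everywhere and $f_C=0$ on $J$. By the RCDA property,
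\begin{equation}\label{eq:J}
\frac1s\sum_{q\in J}f_B(q)\le\cost(B,Q)-\cost(C,Q)\le\eta R+\eta(2R+R)=4\eta R.
\end{equation}
Let $\tau:=\sqrt{\eta sR/j}$, and let $A^+$ be obtained by adding to $A$ the centers of $B$ at distance more than $\tau$ from $A$. By \eqref{eq:balanced}, $\sum_{b\in B}\dist(b,A)^2\le8R/w\le8\eta^2sR$, so at most $8\eta j$ centers are added. Every point satisfies $\dist(q,A^+)\le\dist(q,B)+\tau$, and then \eqref{eq:J} gives $\frac1s\sum_{q\in J}f_{A^+}(q)\le10\eta R$. Consequently
\[
G:=\cost(A,Q)-\cost(A^+,Q)\ge\hat T_A(j)-10\eta R.
\]
It remains to show that $G=O(\eta R)$.

\emph{A few extra centers cannot gain much.} By the RCDA property, every solution $C'$ has $\cost(C',Q)\ge\cost(C^*,Q)-\eta\OPT$, and also $\cost(A,Q)\le\cost(C^*,Q)+3\eta\OPT$. So
\begin{equation}\label{eq:nearopt}
\cost(C',Q)\ge\cost(A,Q)-4\eta R\qquad\text{for every solution }C'.
\end{equation}
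If $\lvert A^+\rvert\le k$, we are done. Otherwise $\lvert A^+\rvert=k+g$ with $1\le g\le8\eta j$. The set $A_0:=A(Y)$ has at most $k-j$ centers, and $\cost(A_0)\le(\sqrt2+2)^2R\le12R$ by \eqref{eq:project}. The RCDA property then gives $\cost(A_0,Q)\le\cost(A,Q)+25R$.

Delete from $A^+$ a uniformly random $g$-subset of $A^+\setminus A_0$. Each point loses its nearest center with probability at most $\alpha:=g/(g+j)$, and in that case it pays at most its cost under $A_0$. Hence some solution $C'$ satisfies
\[
\cost(C',Q)\le(1-\alpha)\cost(A^+,Q)+\alpha\cost(A_0,Q)\le\cost(A,Q)-(1-\alpha)G+25\alpha R.
\]
Comparing with \eqref{eq:nearopt} gives $G\le4\eta(1+g/j)R+25(g/j)R=O(\eta R)$.
\end{proof}

Next we pass from the tail of the sample to the tail of the input.

\begin{claim}\label{cl:tail}
Let $\eta\in(0,1]$, $j\ge1$ and $X\ge0$. If $\Pr[\hat T_A(j)>X]<\eta/2$, then $T_A(\eta/s,j/s)\le20X$.
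\end{claim}

\begin{proof}
Some $U_i$ is at most $\eta/s$ with probability at least $1-e^{-\eta}\ge\eta/2$. Hence $\varphi_A(\eta/s)\le sX$. Suppose that $T:=T_A(\eta/s,j/s)>20X$, and let
\[
W:=\frac1s\sum_{i=1}^s\varphi_A(U_i)\,\mathbf 1_{\{\eta/s\le U_i\le j/s\}}.
\]
This variable has mean $T$ and variance at most $XT$, so $\Pr[W<T/2]\le4X/T<1/5$. By Markov's inequality, with probability at least $3/4$ at most $4j$ of the indicators are nonzero, and then $W\le4\hat T_A(j)$. Since $1/5+1/4+1/2<1$, some outcome has $T/2\le W\le4\hat T_A(j)\le4X$. This is a contradiction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:stable}(ii) and~\ref{thm:strong}(ii)}

\begin{lemma}\label{lem:necessary}
Let $\eps\ge1/s$ be below a small absolute constant. If $Q$ is an $\eps$-RCDA with probability at least $1-\eps$, then $P$ is $O(\eps^{1/5})$-regular at $s$.
\end{lemma}

\begin{proof}
For a signed measure $\nu$ on $P$, let $\norm{\nu}:=\sup_C\lvert\int(f_C-f_{C^*})\,d\nu\rvert/\cost(C)$. This is a finite seminorm, because $f_C$ and $f_{C^*}$ are at most $n\cost(C)$ on $P$. Let $S_t$ be the sum, over the first $t$ sample points, of the point mass minus the uniform measure on $P$. These $t$ points form an $x$-RCDA exactly when $\norm{S_t}\le xt$.

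Put $t:=\lceil\eps^{4/5}s\rceil\le2\eps^{4/5}s$. By Theorem~\ref{thm:ms}, applied in the quotient normed space, the multiset $S$ of the first $t$ points is a $10\eps^{1/5}$-RCDA with probability at least $1-3\eps$. It is then a stable $(0,30\eps^{1/5})$-coreset, so $\cost(C(S))\le(1+30\eps^{1/5})\cost(C)$ for every $C$. By Lemma~\ref{lem:hit}, $P$ is $(\eta,w)$-balanceable for
\[
\eta:=90\eps^{1/5},\qquad w:=\frac{900\eps^{2/5}}{5000t}\ge\frac1{\eta^2s}.
\]
Let $A\subseteq C^*$ be $w$-balanced with cost at most $(1+\eta)\OPT$. By Lemma~\ref{lem:exchange}, with probability at least $1-\eps$ we have $\hat T_A(j)=O(\eta)\OPT_{k-j}$ for all $1\le j<k$. Claim~\ref{cl:tail} gives $T_A(\eta/s,j/s)=O(\eta)\OPT_{k-j}$. Conditions \ref{R1} and \ref{R2} only weaken as their parameter grows, so both hold with parameter $O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(ii)]
Combine Lemma~\ref{lem:rcda}(ii) with Lemma~\ref{lem:necessary}.
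\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}(ii)]
A strong $\eps$-coreset is a $2\eps$-RCDA. By Lemma~\ref{lem:necessary}, $P$ is $\eta$-regular at $s$ for some $\eta=O(\eps^{1/5})$. Let $A$ be the reference solution from \ref{R2}. For $1\le j<k$,
\[
T_A\Bigl(0,\frac{j+1}s\Bigr)\le2T_A\Bigl(0,\frac js\Bigr)\le2T_A\Bigl(0,\frac1s\Bigr)+2\eta\OPT_{k-j}.
\]
It therefore suffices to show that $T_A(0,1/s)=O(\sqrt\eps)V$.

Put $t:=\lceil\sqrt\eps\,s\rceil\le2\sqrt\eps\,s$, and apply Theorem~\ref{thm:ms} to the variables $a(q_i)^2-V$. With probability at least $1-3\eps$, the average of $a^2$ over the first $t$ samples is at least $(1-10\sqrt\eps)V$. With probability at least $1-2\sqrt\eps$, all of $U_1,\dots,U_t$ exceed $1/s$. Hence
\[
V-T_A(0,1/s)=\E\Bigl[\frac1t\sum_{i=1}^t\varphi_A(U_i)\mathbf 1_{\{U_i>1/s\}}\Bigr]\ge(1-5\sqrt\eps)(1-10\sqrt\eps)V.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

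\subsection{Proof of Corollary~\ref{cor:free}}

\begin{proof}
By Theorem~\ref{thm:strong}(ii), $P$ is strongly $\gamma$-regular at $s$ for $k-1$ centers, where $\gamma=O(\eps^{1/5})$. Its reference solution $A$ has $V\le2\OPT_{k-1}$. The tail condition for $k-1$ centers is exactly hypothesis (b) of Lemma~\ref{lem:upper} for $k$ centers. Call a solution \emph{cheap} if it costs less than $\OPT_{k-1}/2$. If $K$ is large, the lemma gives, with probability $1-\eta/2$,
\begin{equation}\label{eq:expensive}
\lvert\err(C)-\err(A)\rvert\le\eta\cost(C)/20\qquad\text{for all $C$ that are not cheap.}
\end{equation}
If no solution is cheap, Lemma~\ref{lem:rcda}(i) finishes the proof.

Otherwise, we claim that every cheap solution $C$ is $u$-balanced for $u:=1/(\sqrt\gamma\,s)$. Suppose that it has a cluster $X$ of smaller mass, and delete its center to get a set $B$ of $k-1$ centers. Then $\cost(B)\ge\OPT_{k-1}>2\cost(C)$, so $X$ accounts for more than half of $\cost(B)$. On the other hand, \eqref{eq:balanced} gives $f_B\le2a^2+2\rho_B^2\le2a^2+12\gamma s\cost(B)$, and $T_A(0,u)\le us\,T_A(0,1/s)\le\sqrt\gamma\OPT_{k-1}$. So $X$ accounts for at most $14\sqrt\gamma\cost(B)$, a contradiction.

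Thus $A$ and all cheap solutions, including $C^*$, are $u$-balanced. Apply Theorem~\ref{thm:deviation} with $C^*$ in the role of $A$ and $\lambda^2=4\sqrt\gamma$. By \eqref{eq:balanced}, its class $\CC_\lambda$ contains all $u$-balanced solutions. For large $K$, with probability $1-\eta/2$ all of them satisfy $\lvert\err(C)-\err(C^*)\rvert\le\eta\cost(C)/20$. A solution that is not cheap has $\cost(C)\ge V/4$, so \eqref{eq:expensive} shows that $Q$ is an $\eta/4$-RCDA. Apply Lemma~\ref{lem:rcda}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hurt}}

\begin{proof}
(i) Let $e_0,e_1,\dots,e_d$ be orthonormal. For $b<i\le b+m$, the \emph{$i$-th shell} has mass $2^{-i}$, divided equally among the points $\pm\sqrt{2^i/m}\,e_l$ with $1\le l\le d$. The remaining mass, at least $1-2^{-b}$, is at the origin. Then $P$ has mean zero, $\E_P\norm{p}^2=1$, and $\E_P\ip{p}{y}^2\le\norm{y}^2/d$ for all $y$. Let $L$ be the largest norm of a point of $P$, which does not depend on $d$.

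Consider a solution $C=\{y_1,y_2\}$ with $\norm{y_1}\le\norm{y_2}$. We have $\cost(C)\le\cost(\{y_1\})=1+\norm{y_1}^2$, with equality if $\norm{y_2}>\norm{y_1}+2L$. Otherwise,
\[
\cost(C)\ge1+\norm{y_1}^2-2\E_P\lvert\ip{p}{y_1}\rvert-2\E_P\lvert\ip{p}{y_2}\rvert\ge1+\norm{y_1}^2-\frac{4(\norm{y_1}+L)}{\sqrt d}.
\]
So as $d\to\infty$, uniformly over all solutions,
\begin{equation}\label{eq:example}
\cost(C)=(1-o(1))\bigl(1+\dist(0,C)^2\bigr).
\end{equation}
For large $d$, it follows that $P$ is $(\eps,1)$-balanceable and that the origin alone is a stable $(0,\eps)$-coreset. The sample lies entirely at the origin with probability at least $1-s/2^b$.

Now let $2^i\le s<2^{i+1}$ with $b<i\le b+m$. With probability at least $1-1/e$, the sample contains a point $q$ of the $i$-th shell. Put $\gamma:=\norm{q}^2/s>1/(2m)$, $C_1:=\{\sqrt\gamma\,e_0,q\}$ and $C_2:=\{0\}$. In passing from $C_2$ to $C_1$, each sample point pays at most $\gamma$ more, while $q$ saves $\gamma s$. Hence $\cost(C_1,Q)\le\cost(C_2,Q)$. By \eqref{eq:example}, however, $\cost(C_1)>(1+\frac1{3m})\cost(C_2)$ for large $d$.

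(ii) Fix a $w$-balanced solution $A$ of cost at most $(1+\eps)\OPT$. For every $s\ge1/(\eps w)$, condition \ref{R1} holds and $A$ is a reference solution. If \ref{R2} fails at $s$, then $T_A(\eps/s,k/s)>\eps\OPT$. As $s$ ranges over powers of two, each number lies in $O(\log(k/\eps))$ of the intervals $[\eps/s,k/s]$. The quantities $T_A(\eps/s,k/s)$ thus sum to $O(\log(k/\eps))\OPT$, which proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}

\begin{proof}
(i) Store $P$ in uniformly random order. Whatever positions the algorithm chooses, the points $S$ that it reads form a uniform sample without replacement. Every solution $C$ ties with $C(S)$ on the output. So the hypothesis of Lemma~\ref{lem:hit} holds for every $C$, with $\eta=\eps$.

(ii) Fix a $w$-balanced solution $A$ with $V\le2\OPT$, and let $\lambda:=\eps/\log^3(k/\eps)$. By \eqref{eq:Z}, Theorem~\ref{thm:deviation} and Markov's inequality, with probability $0.9$ we have $\Delta\le1/2$, $Z=O(1)$, and $\lvert\err(C)-\err(A)\rvert=O(\eps)N(C)$ for all $C\in\CC_\lambda$. Assume that this occurs, and let $Q^-$ be the trimmed sample.

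Let $h:=\sqrt{4\hat V/w}$. Fewer than $ws/4$ sample points have $a>h$, so $r(q)\ge a(q)-h$. Each cluster of $A$ has at least $ws/2$ sample points, and at least $ws/4$ of them are within $h$ of its center, so $r(q)\le a(q)+h$. Some deleted point $q'$ has $a(q')^2\le\hat V/(\eps^2w)$. Every $q\in Q^-$ therefore satisfies
\[
a(q)\le a(q')+2h=O\bigl(\sqrt{\OPT/(\eps^2w)}\bigr).
\]

Fix a solution $C$ of cost $R$ and a $w$-balanced $B\subseteq C$ of cost at most $(1+\eps)R$. Let $C':=B\cup C(Q^-)$. For $q\in Q^-$ we have $\dist(C(q),A)\le2a(q)+\rho_C(q)=O(\sqrt{R/(\eps^2w)})$. Together with \eqref{eq:balanced}, this gives $\Ch(A,B)^2=O(R/w)$ and $\Ch(A,C')^2=O(kR/(\eps^2w))$. By the choice of $s$, both $B$ and $C'$ lie in $\CC_\lambda$.

Write $\cost^-(C):=\frac1s\sum_{q\in Q^-}f_C(q)$. Since $f_C=f_{C'}$ on $Q^-$ and $B\subseteq C'\subseteq C$,
\[
0\le\cost^-(B)-\cost^-(C)\le\cost(B,Q)-\cost(C',Q)=O(\eps R).
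\]
Moreover, $\lvert\dist(q,B)-a(q)\rvert\le\Ch(A,B)$ for all $q$. At most a $2\eps^2w$-fraction of $Q$ was deleted, so by Cauchy--Schwarz and \eqref{eq:dominate},
\[
\frac1s\sum_{q\in Q\setminus Q^-}\lvert f_B(q)-f_A(q)\rvert\le\Ch(A,B)\sqrt{2\eps^2w}\,\Bigl(\sqrt{\cost(B,Q)}+\sqrt{\hat V}\Bigr)=O(\eps R).
\]
Combining these bounds with $\lvert\err(B)-\err(A)\rvert=O(\eps R)$ yields
\[
\cost^-(C)-\cost^-(A)=\cost(C)-\cost(A)\pm O(\eps)\cost(C)\qquad\text{for every solution }C.
\]
Since $\cost^-$ is proportional to the cost on $Q^-$, the argument of Lemma~\ref{lem:rcda}(i) shows that $Q^-$ is a stable $(0,O(\eps))$-coreset.
\end{proof}

\end{document}
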